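\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\cF}{\overline{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lit}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}
\title{A Short Completeness Proof for Strategic Coalitions in Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Naumov and Ros axiomatized the power of a coalition to reach a goal while
avoiding failure with a given probability. This article gives a short proof of
their (weak) completeness theorem, with finite countermodels, for the languages
with and without the empty coalition. The proof rests on one voting rule: a
modal formula is elected by its coalition, and its negation by the other
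agents. The strong completeness theorem stated in their 2019 preprint for the
language without the empty coalition is shown to be false whenever there is at
least one agent. For countably many propositional variables, we prove it for
formulae with positive subscripts and characterize the satisfiable sets of that
language.
\end{abstract}
\end{frontmatter}

\section{Introduction}

This article concerns what a group of agents can guarantee in a game that may
end in failure. Suppose that drones $a$ and $b$ carry a crate towards a wall,
and that each of them must either climb or descend. Table~\ref{drones} gives
the probabilities of the possible results. Dropping the crate is a failure.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & over the wall & in front of the wall & dropped\\
\midrule
both climb    & $0.8$ & $0$   & $0.2$\\
both descend  & $0$   & $1$   & $0$\\
they disagree & $0$   & $0.3$ & $0.7$\\
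\bottomrule
\end{tabular}
\caption{A Game of Two Drones.}\label{drones}
\end{table}

By climbing together, the drones keep the crate with probability $0.8$, and if
they keep it, then it is over the wall. In symbols,
$$[a,b]_{0.8}(\mbox{``The crate is over the wall''}).$$
Drone $a$ cannot guarantee this goal alone, whatever risk it accepts:
$$\neg[a]_{0}(\mbox{``The crate is over the wall''}).$$
Indeed, if $b$ descends, then the crate stays in front of the wall with
positive probability. Thus each of the two statements is secured by somebody:
the first by the coalition it mentions, and the second by the agent outside the
coalition it mentions. Our proof builds a game in which the required modal
statements are all secured in this way.

In general, $[C]_p\phi$ says that coalition $C$ can act so that, whatever the
others do, failure is avoided with probability at least $p$ and $\phi$ holds
whenever it is avoided. This refinement of Pauly's coalition
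modality~\cite{p02} is due to Naumov and Ros~\cite{nr18,nr19}. We follow their
preprint~\cite{nr19}. They also treat the subject in a conference
paper~\cite{nr18} and a later journal article~\cite{nr21}. We have not checked
the definitions used there, and our comparisons and corrections
concern~\cite{nr19} only.

Several of our ingredients are known. Games in which agents vote for formulae
appear in~\cite{nr19} and, earlier, in the completeness proof of Goranko and
van Drimmelen for Alternating-Time Temporal Logic~\cite{gd06}. Building a model
by induction on modal depth is a standard method, treated in general by
Schr\"oder and Pattinson~\cite{sp09a}. Closest to our construction is that of
Li and Ju~\cite{lj24} for coalition logics without probabilities. As in their
work, a successor state is obtained from the goals that won the vote and the
negation of one further goal. In~\cite{gd06,lj24}, when a negated modal formula
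has to be selected, this is done by adding the agents' choices modulo an
integer. We use one unanimity rule for modal formulae and their negations.
Finally, limiting arguments against compactness and Archimedean conditions are
familiar from probability logic~\cite{sp09b,z14}.

\section{Outline of the Contribution}

The preprint~\cite{nr19} has a system $\cL$ that admits the empty coalition and
a system $\cL^+$ that does not. We recall them in Sections~\ref{syntax}
and~\ref{systems} and check soundness in Section~\ref{soundness}. No result
of~\cite{nr19} is assumed.

Section~\ref{completeness} proves the completeness of
$\cL$~\cite[Theorem~2]{nr19} in full, together with that of $\cL^+$. The
argument consists of Lemmas~\ref{merging}--\ref{truth}, each a few lines long.
Three changes make it simpler than the original.
\begin{enumerate}
\item Negated formulae take part in the vote. One observation, that different
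elected formulae have disjoint sets of voters, then replaces the analysis of
the opponents' dummy actions in~\cite[Lemma~11]{nr19}.
\item A state is a set of literals, and we only show that it satisfies its own
members. No closure set and no two-way truth lemma are needed.
\item We list the successors of a state before we assign probabilities. The
probabilities then sum to one by construction, which removes
\cite[Lemmas~10, 12, 13]{nr19}.
\end{enumerate}

The strong completeness of $\cL^+$~\cite[Theorem~3]{nr19} cannot be proved as
stated: it is false if there is at least one agent.
Section~\ref{incompleteness} gives a counterexample, which also yields the
incompleteness theorem~\cite[Theorem~4]{nr19}. Strong completeness does hold
for formulae that avoid both the empty coalition and the coalition of all
agents (Theorem~\ref{main}). For countably many variables,
Section~\ref{strong} proves it for $\cL^+$ with positive subscripts and
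determines exactly which sets in the language of $\cL^+$ are satisfiable.
Section~\ref{decidability} treats decidability, and Section~\ref{conclusion}
concludes.

\section{Syntax and Semantics}\label{syntax}

Fix a finite set $A$ of agents and a nonempty set of propositional variables.
Subsets of $A$ are called coalitions.

\begin{definition}
Language $\Phi$ is generated by
$$\phi := v\;|\;\neg\phi\;|\;\phi\to\phi\;|\;[C]_p\phi,$$
where $v$ is a variable, $C\subseteq A$, and $p\in[0,1]$ is real. Language
$\Phi^+$ is obtained by also requiring $C\ne\varnothing$.
\end{definition}

We write $\top$ for $v\to v$, with $v$ fixed, and $\bot$ for $\neg\top$. Other
connectives are the usual abbreviations, and the empty conjunction is $\top$.
The {\em depth} of a formula is the largest number of nested modalities in it.
The depth of a set is the supremum, in $\{0,1,\dots,\omega\}$, of the depths of
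its members.

\begin{definition}
A stochastic game $(S,F,D,P,\pi)$ consists of a set $S$ of states, a set
$F\subseteq S$ of failure states, a nonempty set $D$ of actions, a function
$P:S\times D^A\times S\to[0,1]$ with $\sum_{t\in S}P(s,\delta,t)=1$ for all $s$
and $\delta$, and a set $\pi(v)\subseteq S$ for each variable $v$.
\end{definition}

Let $\cF=S\setminus F$. Elements of $D^C$ are {\em profiles} of $C$, and those
of $D^A$ are {\em complete} profiles. The {\em outcome} of a complete profile
$\delta$ in a state $s\in\cF$ is the pair $(m,T)$, where
$$m=\sum_{t\in\cF}P(s,\delta,t),\qquad T=\{t\in\cF\;|\;P(s,\delta,t)>0\}.$$
For instance, if both drones climb, then $m=0.8$ and the only member of $T$ is
the state ``over the wall''. In every outcome,
\begin{equation}\label{admissible}
\mbox{$T$ is at most countable, and $T=\varnothing$ if and only if $m=0$.}
\end{equation}
Conversely, given a failure state $f$, any $m\in[0,1]$ and $T\subseteq\cF$
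satisfying~(\ref{admissible}) can be made an outcome. Split $m$ into positive
shares among the members of $T$, equally if $T$ is finite, and give $1-m$ to
$f$. We will therefore describe games by their outcomes, letting $f$ always
lead to itself.

\begin{definition}\label{sat}
For $s\in\cF$, relation $s\Vdash\phi$ is defined by recursion:
\begin{enumerate}
\item $s\Vdash v$ if $s\in\pi(v)$, and $\neg$ and $\to$ are classical,
\item an outcome $(m,T)$ {\em meets} $[C]_p\phi$ if $m\ge p$ and $t\Vdash\phi$
for all $t\in T$; otherwise it meets $\neg[C]_p\phi$,
\item $s\Vdash[C]_p\phi$ if there is a profile $\gamma\in D^C$, called a {\em
witness}, such that the outcome in $s$ of every complete profile extending
$\gamma$ meets $[C]_p\phi$.
\end{enumerate}
\end{definition}

This is~\cite[Definition~3]{nr19}, phrased in terms of outcomes. A set of
formulae is {\em satisfiable} if all its members hold in one non-failure state
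of some game.

\section{Logical Systems}\label{systems}

Systems $\cL$ and $\cL^+$ use languages $\Phi$ and $\Phi^+$ respectively. Their
axioms are the propositional tautologies and
\begin{enumerate}
\item Cooperation:
$[C_1]_p(\phi\to\psi)\to([C_2]_q\phi\to[C_1\cup C_2]_{\max\{p,q\}}\psi)$\\
for disjoint $C_1$ and $C_2$,
\item Monotonicity: $[C]_p\phi\to[C]_q\phi$ for $q\le p$,
\item Unachievability of Falsehood: $\neg[C]_p\bot$ for $p>0$.
\end{enumerate}
The rules of $\cL^+$ are Modus Ponens, Necessitation, and Monotonicity:
$$\frac{\phi,\ \phi\to\psi}{\psi}\qquad\frac{\phi}{[C]_0\phi}\qquad
\frac{\phi\to\psi}{[C]_p\phi\to[C]_p\psi}.$$
System $\cL$ has the first two. It derives the third by passing from
$\phi\to\psi$ to $[\varnothing]_0(\phi\to\psi)$ and applying Cooperation.

Unless we say otherwise, $\vdash$ refers to either system and all formulae
belong to its language. We write $\Gamma\vdash\phi$ if $\phi$ follows from
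$\Gamma$ and the theorems by Modus Ponens, and call $\Gamma$ consistent if
$\Gamma\nvdash\bot$. We freely use classical propositional logic, including the
deduction theorem and the fact that each consistent set has a maximal
consistent extension.

\begin{lemma}[merging]\label{merging}
Let $n\ge0$ and $[B_1]_{q_1}\psi_1,\dots,[B_n]_{q_n}\psi_n\in X$, where
$B_1,\dots,B_n$ are pairwise disjoint subsets of $C$. If
$p\le\max\{0,q_1,\dots,q_n\}$ and $\vdash\psi_1\wedge\dots\wedge\psi_n\to\phi$,
then $X\vdash[C]_p\phi$.
\end{lemma}
\begin{proof}
For $n=0$ this is Necessitation. Otherwise, the Monotonicity rule gives
$X\vdash[B_1]_{q_1}(\psi_2\to\dots(\psi_n\to\phi)\dots)$. Then $n-1$ uses of
Cooperation give $X\vdash[B]_q\phi$, where $B=\bigcup_iB_i$ and $q=\max_iq_i$.
If $B\ne C$, then Cooperation with the theorem $[C\setminus B]_0(\phi\to\phi)$
enlarges $B$ to $C$. The Monotonicity axiom lowers $q$ to $p$.
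\end{proof}

\section{Soundness}\label{soundness}

\begin{theorem}\label{sound}
If $\Gamma\vdash\phi$, then every state satisfying $\Gamma$ satisfies $\phi$.
\end{theorem}
\begin{proof}
The union of witnesses for the two premises of Cooperation witnesses its
conclusion, because a complete profile that extends the union extends both. The
Monotonicity axiom and rule only weaken what is asked of an outcome. If $p>0$,
then no outcome meets $[C]_p\bot$, because $m>0$ implies $T\ne\varnothing$. If
$\phi$ holds everywhere, then every outcome meets $[C]_0\phi$. Tautologies and
Modus Ponens are sound because the connectives are classical.
\end{proof}

\section{Completeness}\label{completeness}

A {\em literal} is a variable, a formula $[C]_p\phi$, or the negation of
either. The {\em components} of a set $\Gamma$ are the variables and formulae
$[C]_p\phi$ that occur in its members outside the scope of any modality.

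For each consistent $\Gamma$, choose a maximal consistent $Y\supseteq\Gamma$.
Let $\lit{\Gamma}$ consist of the components and negated components of $\Gamma$
that belong to $Y$. This is a consistent set of literals. Since membership in
$Y$ respects $\neg$ and $\to$,
\begin{equation}\label{row}
\mbox{every state satisfying $\lit{\Gamma}$ satisfies $\Gamma$.}
\end{equation}
For a single consistent formula $\chi$, set $\lit{\chi}$ is finite and has the
depth of $\chi$.

The actions in our games are formulae, and an agent's action is its vote.

\begin{definition}\label{vote}
The {\em voters} of $[C]_p\phi$ are the agents in $C$. The voters of
$\neg[C]_p\phi$ are the agents in $A\setminus C$. A complete profile $\delta$
{\em elects} a modal literal $\ell$ if $\delta(a)=\ell$ for every voter $a$ of
$\ell$. For a set $X$ of literals, $X_\delta$ is the set of modal literals in
$X$ that $\delta$ elects.
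\end{definition}

Each agent has one vote, so {\em different elected literals have disjoint sets
of voters}. In particular, $X_\delta$ has at most $|A|$ members apart from the
{\em voterless} literals, which are those of the forms $[\varnothing]_p\phi$
and $\neg[A]_p\phi$.

\begin{lemma}[voting]\label{voting}
Let $X$ be a set of literals, and let $s$ be a non-failure state of a game
whose actions are all the formulae. If the outcome in $s$ of each complete
profile $\delta$ meets all members of $X_\delta$, then $s$ satisfies all modal
literals in $X$.
\end{lemma}
\begin{proof}
If $[C]_p\phi\in X$, let the agents in $C$ vote for it. Every complete
extension elects it, so this profile is a witness. If $\neg[C]_p\phi\in X$,
extend any profile of $C$ by letting the other agents vote for
$\neg[C]_p\phi$. The extension elects this literal, so no profile of $C$
witnesses $[C]_p\phi$.
\end{proof}

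It remains to find an outcome that meets $X_\delta$. Suppose that $X$ is a
consistent set of literals and that $X_\delta$ has finitely many unnegated
members, $[B_1]_{q_1}\psi_1,\dots,[B_n]_{q_n}\psi_n$. Put
\begin{equation}\label{theta mu}
\theta=\psi_1\wedge\dots\wedge\psi_n,\qquad\mu=\max\{0,q_1,\dots,q_n\}.
\end{equation}
The {\em demands} of $X_\delta$ are the formulae $\theta\wedge\neg\phi$ such
that $\neg[C]_p\phi\in X_\delta$ for some $C$ and some $p\le\mu$, together with
$\theta$ itself if $\mu>0$.

\begin{lemma}\label{demands}
Every demand is consistent.
\end{lemma}
\begin{proof}
The sets of voters $B_1,\dots,B_n$ are pairwise disjoint. If
$\neg[C]_p\phi\in X_\delta$, then they are also disjoint from $A\setminus C$,
so they lie in $C$. Hence, for $p\le\mu$, Lemma~\ref{merging} would turn
$\vdash\theta\to\phi$ into $X\vdash[C]_p\phi$, contrary to the consistency of
$X$. Likewise, for $\mu>0$, it would turn $\vdash\theta\to\bot$ into
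$X\vdash[A]_\mu\bot$, contrary to Unachievability of Falsehood.
\end{proof}

\begin{definition}\label{game}
Game $G$ has one failure state. Its other states are the consistent sets $X$ of
literals that contain only finitely many voterless literals. Its actions are
all the formulae, and $X\in\pi(v)$ if and only if $v\in X$. The outcome $(m,T)$
of $\delta$ in $X$ has
$$T=\{\lit{\chi}\;|\;\chi\mbox{ is a demand of }X_\delta\}.$$
If $T=\varnothing$, then $m=0$. Otherwise, $m$ is the first number, in a fixed
enumeration of the rationals in $(0,1]$, such that $m\ge\mu$ and such that
$m<p$ for each $\neg[C]_p\phi\in X_\delta$ with $p>\mu$.
\end{definition}

Since $X_\delta$ is finite, this number exists and $T$ is finite. The members
of $T$ are states by Lemma~\ref{demands}. Thus~(\ref{admissible}) holds, and
$G$ is a stochastic game. The inequalities required of $m$ also hold when
$T=\varnothing$, because then $\mu=0$.

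\begin{lemma}\label{truth}
Every non-failure state $X$ of $G$ satisfies all members of $X$.
\end{lemma}
\begin{proof}
We use induction on the depth of $X$. Variables and their negations hold by the
choice of $\pi$ and the consistency of $X$. By Lemma~\ref{voting}, it suffices
to show that the outcome $(m,T)$ of each $\delta$ meets all members of
$X_\delta$.

Each demand $\chi$ has smaller depth than $X$, so $\lit{\chi}\Vdash\chi$ by the
induction hypothesis and~(\ref{row}). Thus $\theta$ holds throughout $T$. As
$m\ge\mu$, the outcome meets each $[B_i]_{q_i}\psi_i$. Now let
$\neg[C]_p\phi\in X_\delta$. If $p>\mu$, then $m<p$. If $p\le\mu$, then $\phi$
fails in $\lit{\theta\wedge\neg\phi}\in T$. In both cases the outcome meets
$\neg[C]_p\phi$.
\end{proof}

\begin{theorem}[completeness]\label{main}
For either $\cL$ or $\cL^+$, if $\nvdash\phi$, then $\phi$ is false in a state
of a stochastic game. More generally, if $\Gamma\nvdash\phi$ and only finitely
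many components of $\Gamma$ have the form $[\varnothing]_p\psi$ or $[A]_p\psi$,
then $\Gamma\cup\{\neg\phi\}$ is satisfiable.
\end{theorem}
\begin{proof}
Set $\Gamma\cup\{\neg\phi\}$ is consistent, and $\lit{\Gamma\cup\{\neg\phi\}}$
is a state of $G$. Apply Lemma~\ref{truth} and~(\ref{row}). The first claim is
the case $\Gamma=\varnothing$.
\end{proof}

The countermodel to a single formula can be taken finite. Call a game {\em
small} if it has finitely many states and actions, its probabilities are
rational, and $\pi(v)=\varnothing$ for all but finitely many $v$.

\begin{lemma}\label{small}
For each consistent formula $\chi$, state $\lit{\chi}$ of $G$ satisfies the
same formulae as some state of a small game.
\end{lemma}
\begin{proof}
The outcome of $\delta$ in $X$ depends only on the subset $X_\delta$ of $X$.
Hence a finite state has finitely many non-failure successors, all finite and
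of smaller depth. So only finitely many states are reachable from $\lit{\chi}$.
Keep these states, including $\lit{\chi}$, and the failure state. As actions,
keep $\top$ and the literals that belong to the kept states. The resulting game
is small. In the kept states, every discarded action has the same effect as
$\top$. By induction on formulae, truth in these states is therefore unchanged.
\end{proof}

\section{Incompleteness}\label{incompleteness}

Write $\Gamma\vDash\phi$ if $\Gamma\cup\{\neg\phi\}$ is not satisfiable. A
system is {\em strongly sound} if derivability of $\phi$ from $\Gamma$ implies
$\Gamma\vDash\phi$, and {\em strongly complete} if the converse holds. As
in~\cite{nr19}, a derivation uses only finitely many assumptions.

\begin{theorem}[incompleteness]\label{noncompact}
No system in language $\Phi$ is both strongly sound and strongly complete. If
$A\ne\varnothing$, then the same is true of language $\Phi^+$.
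\end{theorem}
\begin{proof}
Let $\Gamma=\{\neg[A]_{1/n}\top\;|\;n\ge1\}$. In a state satisfying $\Gamma$,
every outcome $(m,T)$ has $m<1/n$ for all $n$. Thus $m=0$ and $T=\varnothing$.
Hence $\Gamma\vDash[A]_0\bot$.

A strongly complete system therefore derives $[A]_0\bot$ from the members of
$\Gamma$ with $n\le N$, for some $N$. Consider a game with one action and one
non-failure state $s$, which returns to itself with probability $1/(N+1)$ and
fails otherwise. State $s$ satisfies those members of $\Gamma$, but not
$[A]_0\bot$. So the system is not strongly sound.
\end{proof}

By Theorem~\ref{sound}, it follows that $\cL^+$ is not strongly complete when
$A\ne\varnothing$, contrary to~\cite[Theorem~3]{nr19}. The proof of Lemma~11 in
that paper ends by inferring from $\mu\ge p$ that a transition probability
$\mu/|T|$ is positive. This fails when $\mu=p=0$. The original proof of weak
completeness uses the same lemma. Definition~\ref{game} avoids the problem by
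allowing $m$ to exceed $\mu$.

\section{Strong Completeness}\label{strong}

In this section we work in $\cL^+$ and assume $A\ne\varnothing$. We show that,
for countably many variables, the only obstacle to satisfiability of a
consistent set is the kind seen in Theorem~\ref{noncompact}.

\begin{definition}
A maximal consistent set $Y$ is {\em Archimedean} if $[C]_0\bot\in Y$ whenever
$[C]_0\theta\in Y$ and $[A]_r\theta\notin Y$ for all $r\in(0,1]$.
\end{definition}

\begin{theorem}\label{repair}
Suppose that the set of variables is at most countable, and let
$\Gamma\subseteq\Phi^+$.
\begin{enumerate}
\item If $\Gamma$ is consistent and has no component of the form $[C]_0\phi$,
then it is satisfiable.
\item $\Gamma$ is satisfiable if and only if it is contained in an Archimedean
maximal consistent set.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose first that a state $s$ satisfies $\Gamma$. By Theorem~\ref{sound}, the
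formulae true in $s$ form a maximal consistent set. Let $\gamma$ witness
$[C]_0\theta$ in $s$. A complete extension of $\gamma$ with outcome $(m,T)$
witnesses $[A]_m\theta$. So if $[A]_r\theta$ is false for all $r>0$, then all
these outcomes are $(0,\varnothing)$, and $\gamma$ witnesses $[C]_0\bot$. Hence
the set is Archimedean.

We prove the other two implications together. Take a maximal consistent
$Y\supseteq\Gamma$, Archimedean in the case of item~2, and form
$X=\lit{\Gamma}$ from this $Y$.

Up to isomorphism, there are countably many small games. By Lemma~\ref{small},
the states $\lit{\chi}$ of $G$ therefore fall into countably many classes of
states that satisfy the same formulae. Let $W$ contain one state from each
class. Then $W$ is countable, and every consistent formula holds in some member
of $W$.

Add to $G$ a non-failure state $s$, with $s\in\pi(v)$ if and only if $v\in X$.
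No transition leads to $s$, so truth in the old states is unchanged. By
Lemma~\ref{voting} and~(\ref{row}), it suffices to give each $\delta$ an
outcome in $s$ that meets all members of $X_\delta$. All but finitely many of
these members have the form $\neg[A]_p\phi$, so~(\ref{theta mu}) defines
$\theta$ and $\mu$. Since sets of voters are disjoint, Lemma~\ref{merging}
gives
\begin{equation}\label{granted}
[C]_\mu\theta\in Y\quad\mbox{if $C=A$ or some $\neg[C]_p\phi$ belongs to
$X_\delta$.}
\end{equation}

\noindent{\bf Case I:} $[A]_r\theta\in Y$ for some $r>0$. Then $\theta$ is
consistent, by the Monotonicity rule and Unachievability of Falsehood. Hence
$T=\{t\in W\;|\;t\Vdash\theta\}$ is nonempty. If $\mu>0$, let $m=\mu$.
Otherwise, choose $m\in(0,r]$ smaller than the finitely many positive $p$ for
which some $\neg[C]_p\phi$ with $C\ne A$ belongs to $X_\delta$. In both cases
$[A]_m\theta\in Y$.

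The outcome $(m,T)$ meets the unnegated members of $X_\delta$ and each
$\neg[C]_p\phi$ with $p>m$. Let $\neg[C]_p\phi\in X_\delta$ with $p\le m$. By
the choice of $m$, either $C=A$ or $p\le\mu$. So $[C]_p\theta\in Y$, by the
Monotonicity axiom applied to $[A]_m\theta$ or to~(\ref{granted}). As
$[C]_p\phi\notin Y$, the Monotonicity rule shows that $\theta\wedge\neg\phi$ is
consistent. Thus $\phi$ fails in a member of $T$, and the outcome meets
$\neg[C]_p\phi$.

\noindent{\bf Case II:} there is no such $r$. Then $\mu=0$ by~(\ref{granted}).
The outcome $(0,\varnothing)$ meets all members of $X_\delta$ unless one of
them has the form $\neg[C]_0\phi$. In item~1, the hypothesis excludes such a
member. In item~2, it would give $[C]_0\theta\in Y$ by~(\ref{granted}), and so
$[C]_0\bot\in Y$. The Monotonicity rule would then give $[C]_0\phi\in Y$,
contrary to the consistency of $Y$.
\end{proof}

Applied to $\Gamma\cup\{\neg\phi\}$, item~1 gives the strong completeness of
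$\cL^+$ for formulae with positive subscripts. Some bound on the number of
variables is necessary. The set consisting of $[A]_1\top$ and of
$\neg[A]_1(u\leftrightarrow v)$ for all distinct variables $u,v$ is consistent,
because its finite subsets are satisfiable. But in a model of the whole set,
the countable set $T$ of a witness for $[A]_1\top$ separates every two
variables. This is impossible if there are more than $2^{\aleph_0}$ of them.

The unrestricted statement of~\cite[Theorem~3]{nr19} becomes true if the
semantics is changed so that a possible successor need not have positive
probability. Replace~(\ref{admissible}) by the sole requirement that $m>0$
implies $T\ne\varnothing$. In Definition~\ref{game}, admit every consistent set
of literals of $\Phi^+$ as a state and take $m=\mu$. The proofs of
Theorem~\ref{sound} and Lemmas~\ref{voting}--\ref{truth} apply unchanged, so
$\cL^+$ is strongly sound and strongly complete for this wider semantics.

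\section{Decidability}\label{decidability}

The decidability observation of~\cite{nr19} follows as well. Suppose that the
variables are indexed by natural numbers and the subscripts are rational. The
derivations behind Theorem~\ref{main} introduce no new subscript other than
$0$, so Section~\ref{completeness} applies to both systems restricted in this
way. Their theorems can be listed by listing derivations. By
Theorem~\ref{sound} and Lemmas~\ref{truth} and~\ref{small}, their non-theorems
can be listed by searching small games. Hence both systems are decidable.

\section{Conclusion}\label{conclusion}

Letting the agents outside a coalition vote for a negated formula reduces
completeness to finding one outcome for finitely many literals with disjoint
sets of voters. The same rule locates the limits of strong completeness.
Infinitely many literals can be elected at once only if almost all of them have
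no voters. Of the two voterless forms, $[\varnothing]_p\phi$ underlies the
incompleteness theorem of Naumov and Ros, and $\neg[A]_p\phi$ underlies
Theorem~\ref{noncompact}.

\end{document}
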